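\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Momentum-Based Variance Reduction Attains the Statistical Rate in Smooth Federated Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced methods for nonconvex federated multiobjective optimization decrease the Pareto stationarity measure at the rate $\cO(T^{-2/3})$, which is usually regarded as optimal. In this paper, we show that they can converge much faster on every fixed problem that is coercive and sufficiently smooth. We analyze the algorithm FSMGDA-M-VR with $M$ clients, $K$ local steps and $T$ rounds, changing only its parameters and the choice of the returned iterate. For objectives of class $C^p$ on $\R^d$ with $p\ge d$, we prove the rate $\tO((MKT)^{-2p/(2p+d)}+T^{-2p/(p+d)})$. This is the known rate at $p=d$ and is faster for every $p>d$. For analytic objectives the rate is $\tO((MKT)^{-1}+T^{-2})$. With decreasing parameters, the iterates then converge almost surely, and the measure is asymptotically $\cO(S\sigma^2/(MKT))$ in probability with an absolute constant, where $S$ is the number of objectives and $\sigma^2$ the noise variance. No method has a better dependence on $\sigma$, $M$, $K$ and $T$. Neither convexity nor nondegeneracy is assumed. The main tool is a quantitative Sard theorem for the Pareto order.
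\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C29, 90C15, 90C26, 58K05.

\section{Introduction}

Multiobjective optimization (MOO) is the standard model for training one set of parameters on several competing tasks \cite{Sener}. Its basic first-order method moves against the shortest convex combination of the task gradients, which decreases all objectives together \cite{Fliege}. The squared length of that combination measures the failure of \emph{Pareto stationarity}. For nonconvex problems with sampled gradients, the central quantitative question is how fast this measure can be driven to zero.

In federated learning the samples are held by $M$ clients, each of which takes $K$ local steps in each of $T$ communication rounds \cite{McMahan}. The first stochastic algorithms for federated multiobjective optimization (FMOO), FSMGDA \cite{Yang} and FedCMOO \cite{Askin}, have the rate $\cO(T^{-1/2})$. Zhao, You, Dao and Peng \cite{Zhao} added the momentum-based variance reduction of \cite{Cutkosky,Cheng}. Their algorithm, FSMGDA-M-VR, has the rate $\cO((MKT)^{-2/3}+T^{-1})$. The exponent $2/3$ is also the best known for centralized stochastic MOO \cite{Fernando,Chen,ClipVR}, where faster rates per iteration rely on growing batches \cite{Chen} or periodic full gradients \cite{Stimulus}. It matches dimension-free lower bounds for one objective under mean-squared smoothness \cite{Arjevani}, and higher derivatives do not remove that barrier \cite{Arjevani2}.

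These lower bounds use a new problem, of larger dimension, for each target accuracy. They leave open the rate at which a given model can be trained. For one objective, the statistical rate $T^{-1}$ is known, up to logarithms, under convexity \cite{AllenZhu,Foster}. Recursive variance reduction attains it under strong convexity \cite{Li}, and also improves on the worst case under a global Kurdyka--\L ojasiewicz inequality with known parameters \cite{Fatkhullin}. The rates obtained for stochastic gradient descent from a local \L ojasiewicz inequality depend on its exponent \cite{Tadic}. With exact gradients, Josz \cite{Josz} improved on the worst-case rate for definable functions by bounding the length of trajectories.

Starting from \cite{Zhao}, we show that smoothness and coercivity are enough. If the objectives are of class $C^p$ on $\R^d$ with $p\ge d$, then FSMGDA-M-VR achieves
\[
\tO\Big((MKT)^{-\frac{2p}{2p+d}}+T^{-\frac{2p}{p+d}}\Big)
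\]
(Theorem~\ref{T3}). For $C^\infty$ objectives the two exponents are arbitrarily close to $1$ and $2$, although such objectives need not satisfy any Kurdyka--\L ojasiewicz inequality. For analytic objectives, the sample complexity falls from $\epsilon^{-3/2}$ to $\tO(\epsilon^{-1})$, and the attainable number of rounds from $\epsilon^{-1}$ to $\tO(\epsilon^{-1/2})$. Decreasing parameters remove the logarithms and give an asymptotic constant that is free of the dimension and the curvature (Theorem~\ref{T4}). This rate is optimal (Theorem~\ref{T5}). To our knowledge, these nonconvex rates are new even for one objective and one client.

The usual analysis charges the algorithm for the whole initial gap in objective value. We charge it only for the decrease that takes place near Pareto stationary points. For one objective, Yomdin's quantitative Sard theorem \cite{Yomdin} shows that the values at nearly stationary points form a small set. With several objectives these values typically fill a hypersurface, and each objective ranges over a whole interval on it. We prove that they nevertheless contain only short \emph{chains} in the Pareto order (Theorem~\ref{T2}). The reduction to polynomials is Yomdin's. The polynomial case combines a rounding of the Pareto weights with the decomposition theorem of Kurdyka and Parusi\'nski \cite{KP}. The closest result we know is the qualitative Sard theorem of \cite{Barbet}, which concerns points where the objectives involved have equal values.

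The price of the faster rate is a burn-in time that depends on the problem and may be exponential in $d$. For a given accuracy, however, the parameters depend on neither $p$ nor $d$, and the same parameters retain the dimension-free guarantee of \cite{Zhao} up to a logarithm. Estimating all gradients on a grid also exploits smoothness \cite{Stone}, but offers no such guarantee.

\section{Preliminaries}

We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^d}F(x):=(f_1(x),\dots,f_S(x)),\qquad
f_s=\frac1M\sum_{i=1}^Mf_{s,i},\qquad f_{s,i}(x)=\E_{\xi\sim\mathcal D_i}[F_s(x;\xi)],
\end{equation}
where client $i$ samples from $\mathcal D_i$. Write $n:=MK$, and let $\mathcal C$ be the unit simplex of $\R^S$. Inequalities between vectors are componentwise.

\begin{definition}[Pareto stationarity]
Let $\G(x):=\min_{\lambda\in\mathcal C}\|\sum_s\lambda_s\nabla f_s(x)\|^2$. A point $x$ is \emph{Pareto stationary} if $\G(x)=0$. A random point $x$ is \emph{$\epsilon$-Pareto stationary} if $\E[\G(x)]\le\epsilon$. We write $\G_P$ for the same measure with another map $P$ in place of $F$.
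\end{definition}

Our first assumption collects the hypotheses of \cite{Zhao}. It is in force for all of our upper bounds.

\begin{assumption}\label{A1}
There are constants $L,\sigma,\Delta,D>0$ such that, for all $s$ and $i$:
\begin{itemize}
\item[(A1)] every $F_s(\cdot;\xi)$ has an $L$-Lipschitz gradient;
\item[(A2)] for $\xi\sim\mathcal D_i$, the vector $\nabla F_s(x;\xi)$ has mean $\nabla f_{s,i}(x)$ and variance at most $\sigma^2$;
\item[(A3)] $f_s\ge f_s(x^0)-\Delta$ on $\R^d$, where $x^0$ is the initial model;
\item[(A4)] $\frac1M\sum_i\E\|\nabla f_{s,i}(x^t)\|^2\le D^2$ at every round $t$ of the runs under consideration.
\end{itemize}
\end{assumption}

Remark~\ref{R1} explains how to verify (A4) for nonnegative losses. For the faster rates we also need the level set
\[
\X:=\{x:\ f_s(x)\le f_s(x^0)+\Delta\text{ for all }s\}
\]
to be compact. The following condition ensures this, and holds when one objective includes weight decay.

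\begin{assumption}\label{A2}
$\max_sf_s(x)\to\infty$ as $\|x\|\to\infty$.
\end{assumption}

\begin{definition}[Stationary chains]
A \emph{$(\rho,r)$-chain} is a sequence $x_1,\dots,x_\ell\in\X$ such that $\G(x_j)\le\rho^2$ for all $j$, and $f_s(x_{j+1})\le f_s(x_j)-r\rho$ for all $s$ and all $j<\ell$. We denote by $N_r(\tau)\ge1$ the largest size of a $(\rho,r)$-chain with $\rho\ge\tau$.
\end{definition}

We use three known results.

\begin{lemma}[See \cite{Rio}]\label{Rio}
Let $q\ge2$, and let $X,Y$ be random vectors in $L^q$ with $\E[Y\mid X]=0$. Then
$(\E\|X+Y\|^q)^{2/q}\le(\E\|X\|^q)^{2/q}+(q-1)(\E\|Y\|^q)^{2/q}$.
\end{lemma}

The statement in \cite{Rio} is for scalars. The vector case follows by taking inner products with an independent standard Gaussian vector.

Below, \emph{definable} means definable in the o-minimal structure $\R_{\rm an}$. Definable sets include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are closed under Boolean operations, products and projections.

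\begin{lemma}[See \cite{KP}]\label{KP}
For each $j$ there is $\kappa=\kappa(j)\ge1$ with the following property. Every definable set $Y\subset\R^j\times\R^{j'}$ is a finite union of sets $Y^l$ such that, for each $u\in\R^{j'}$, any two points $y,y'$ of the fiber $Y^l_u\subset\R^j$ are joined in $Y^l_u$ by an arc of length at most $\kappa\|y-y'\|$.
\end{lemma}

\begin{lemma}[Hironaka; see {\cite[Section 4]{BM}}]\label{Hir}
Let $h\not\equiv0$ be analytic on a connected open set $U\subset\R^d$. There are an analytic manifold $\widetilde U$ and a proper surjective analytic map $\pi:\widetilde U\to U$ such that, in suitable coordinates centered at any given point of $\widetilde U$, the function $h\circ\pi$ is a monomial times a nonvanishing analytic function.
\end{lemma}

\section{FSMGDA-M-VR algorithm with a monitored output}

Steps 1 and 2 below are those of \cite{Zhao}, with parameters that may depend on the round. Step 3 and the output rule are new. They need no additional gradients or communication.

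\begin{algo}\label{alg}
Set $x^{-1}=x^0$ and $w_0=0$. Let $g_s^{-1}$ be the average of $B$ stochastic gradients at $x^0$ from each client. For $t=0,1,\dots$:
\begin{enumerate}
\item Each client $i$ draws fresh independent samples $\xi_i^{t,0},\dots,\xi_i^{t,K-1}$. For each $s$ it starts from $x_{s,i}^{t,0}=x^t$ and computes, for $0\le k<K$,
\[
g_{s,i}^{t,k}=\nabla F_s(x_{s,i}^{t,k};\xi_i^{t,k})+(1-\beta_t)\big(g_s^{t-1}-\nabla F_s(x^{t-1};\xi_i^{t,k})\big),\qquad
x_{s,i}^{t,k+1}=x_{s,i}^{t,k}-\eta_tg_{s,i}^{t,k}.
\]
\item The server forms $g_s^t=\frac1n\sum_{i,k}g_{s,i}^{t,k}$, finds the shortest vector $g^t$ in $\operatorname{conv}\{g_1^t,\dots,g_S^t\}$, and sets $x^{t+1}=x^t-\gamma_tg^t$.
\item The server records $Q_t=\|g^t\|^2+w_t$ and sets $w_{t+1}=(1-\beta_{t+1})w_t+\beta_{t+1}\|g^t\|^2$.
\end{enumerate}
After $T$ rounds, return $x^a$, where $a$ is uniform among the $\lceil T/2\rceil$ rounds with the smallest $Q_t$.
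\end{algo}

The parameters are determined by tolerances $\tau_t$. Put
\[
\bar D:=D+\sigma,\qquad \Lambda_t:=22\log\frac{e\bar D^2}{\tau_t^2},\qquad
0\le\eta_t\le\frac{\beta_t\tau_t}{34KL\bar D},\qquad B:=\lceil K/\beta_0\rceil .
\]
We use a constant schedule, for which we drop the index $t$, and a decreasing one:
\begin{align}
&\tau\in(0,\bar D], && \beta=\min\Big\{1,\frac{n\tau^2}{\sigma^2}\Big\}, && \gamma=\min\Big\{\frac1{2L},\frac{\sqrt{\beta n}}{4L\sqrt\Lambda}\Big\};\tag{C}\label{C}\\
&\tau_t^2=\frac{\beta_t\sigma^2}{n}, && \beta_t=\frac4{t+4}, && \gamma_t=\frac{\sqrt{\beta_{t+1}}}{L\Lambda_{t+1}^2}.\tag{D}\label{D}
\end{align}
Let $\theta_{t+1}:=\gamma_t/\beta_{t+1}$, $\theta_0:=\theta_1$, $\tau_{-1}:=\tau_0$ and $\Lambda_{-1}:=\Lambda_0$. Both schedules satisfy $\Lambda_t\ge22$ and
\begin{gather}
\beta_t\sigma^2/n\le\tau_t^2\le\bar D^2,\qquad(1-\beta_t)\tau_{t-1}^2\le\tau_t^2,\qquad(1-\beta_t)\Lambda_t\le\Lambda_{t-1},\label{P1}\\
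\gamma_tL\le\tfrac12,\qquad16\Lambda_{t+1}L^2\gamma_t^2\le\beta_{t+1}n,\qquad\theta_{t+1}-\theta_t\le\gamma_t/4.\label{P2}
\end{gather}
This is immediate for \eqref{C}. For \eqref{D} and $t\ge1$, use $\tau_t^2/\tau_{t-1}^2=1-\beta_t/4$, $\Lambda_t-\Lambda_{t-1}\le22/(t+3)\le\beta_t\Lambda_t$, and $\theta_t/\theta_{t+1}\ge\beta_{t+1}/\beta_t=1-\beta_{t+1}/4$.

\begin{remark}
Up to constants and the factor $\sqrt\Lambda$, the values of $\beta$ and $\gamma$ in \eqref{C} are those that \cite{Zhao} uses to reach the accuracy $\tau^2$. We will show that this accuracy is reached after far fewer rounds. The output rule discards the transient rounds, which would otherwise dominate the expectation.
\end{remark}

\section{Convergence analysis}

In this section we first derive a descent inequality that holds along every sample path. We then bound the number of rounds in terms of $N_r(\tau)$, and finally bound $N_r(\tau)$.

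Let $\mathcal F^t$ be generated by the samples drawn before round $t$. Define
\[
\zeta_s^t(x):=\frac1n\sum_{i,k}\big(\nabla F_s(x;\xi_i^{t,k})-\nabla f_{s,i}(x)\big),\qquad
\phi_s^t:=\frac1n\sum_{i,k}\big(\nabla F_s(x_{s,i}^{t,k};\xi_i^{t,k})-\nabla F_s(x^t;\xi_i^{t,k})\big).
\]
The error $e_s^t:=g_s^t-\nabla f_s(x^t)$ equals $z_s^t+m_s^t+b_s^t$, where
\begin{align*}
z_s^t&=(1-\beta_t)z_s^{t-1}+\beta_t\zeta_s^t(x^{t-1}), & z_s^{-1}&=e_s^{-1},\\
m_s^t&=(1-\beta_t)m_s^{t-1}+\zeta_s^t(x^t)-\zeta_s^t(x^{t-1}), & m_s^{-1}&=0,\\
b_s^t&=(1-\beta_t)b_s^{t-1}+\phi_s^t, & b_s^{-1}&=0.
\end{align*}
These terms come from sampling, from the motion of the global model, and from the local steps. Set $v_{-1}=0$ and $v_t=(1-\beta_t)^2v_{t-1}+L^2\|x^t-x^{t-1}\|^2/n$. Induction with \eqref{P1} and \eqref{P2} gives
\begin{equation}\label{vw}
\Lambda_tv_t\le w_t/16 .
\end{equation}

The first lemma is a ratio inequality for martingales, in the spirit of \cite{FGSS}. It allows us to work with second moments of the noise only.

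\begin{lemma}\label{L1}
For all $s$, $t\ge0$ and $\Lambda\ge22$, we have $\E\|m_s^t\|^2\le4\E[v_t]$ and
\[
\E\big[\|m_s^t\|^2\,\mathbf 1\{\|m_s^t\|^2>\Lambda v_t\}\big]\le e^{-\Lambda/22}\,\E[\Lambda v_t].
\]
\end{lemma}

\begin{proof}
Fix $q\ge2$. Let $\psi(A,V)=A^{q/2}V^{1-q/2}$ for $A\ge0$ and $V>0$, and let $\psi(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. Note that $v_t=0$ implies $m_s^t=0$.

Put $V=L^2\|x^t-x^{t-1}\|^2/n$. Given $\mathcal F^t$, the vector $\zeta_s^t(x^t)-\zeta_s^t(x^{t-1})$ is a sum of $n$ independent centered vectors. By (A1), each has norm at most $2L\|x^t-x^{t-1}\|/n$. Applying Lemma~\ref{Rio} $n$ times, we obtain
\[
\E[\|m_s^t\|^q\mid\mathcal F^t]^{2/q}\le(1-\beta_t)^2\|m_s^{t-1}\|^2+4(q-1)V .
\]
Since $v_t=(1-\beta_t)^2v_{t-1}+V$ is $\mathcal F^t$-measurable, subadditivity gives
\[
\E[\psi(\|m_s^t\|^2,v_t)\mid\mathcal F^t]\le(1-\beta_t)^2\psi(\|m_s^{t-1}\|^2,v_{t-1})+(4q-4)^{q/2}V .
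\]
Hence $\E[\psi(\|m_s^t\|^2,v_t)]\le(4q-4)^{q/2}\E[v_t]$ by induction. The case $q=2$ is the first claim. For the second, observe that $A\le\Lambda^{1-q/2}\psi(A,V)$ when $A>\Lambda V$. Take $q=\Lambda/11$ and use $4/11<1/e$.
\end{proof}

\begin{lemma}\label{L2}
Under either schedule, there are random variables $\nu_t\ge0$ such that
\[
\max_s\|e_s^t\|\le\tfrac14\sqrt{w_t}+\nu_t\qquad\text{and}\qquad\E[\nu_t^2]\le9S\tau_t^2 .
\]
\end{lemma}

\begin{proof}
Write $|X|_2=(\E\|X\|^2)^{1/2}$. We have $|z_s^{-1}|_2^2\le\sigma^2/(BM)\le\tau_0^2$. By induction and \eqref{P1},
\[
|z_s^t|_2^2\le(1-\beta_t)^2\tau_{t-1}^2+\beta_t^2\sigma^2/n\le\tau_t^2 .
\]

We next prove $|m_s^t|_2\le\bar D$ and $|b_s^t|_2\le\tau_t$ by induction. Suppose that these bounds hold before round $t$. By (A4), $|g_s^j|_2\le4\bar D$ for all $j<t$. Since $\|g^j\|\le\|g_s^j\|$, it follows that $\E[w_t]\le16\bar D^2$. By \eqref{vw}, $\E[\Lambda_tv_t]\le\bar D^2$, so Lemma~\ref{L1} gives $|m_s^t|_2\le\bar D$.

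To bound $b_s^t$, let
\[
h_{i,k}=\nabla F_s(x^t;\xi_i^{t,k})+(1-\beta_t)\big(g_s^{t-1}-\nabla F_s(x^{t-1};\xi_i^{t,k})\big).
\]
By (A1), $\|x_{s,i}^{t,k+1}-x^t\|\le(1+\eta_tL)\|x_{s,i}^{t,k}-x^t\|+\eta_t\|h_{i,k}\|$. As $\eta_tKL\le1$, we get $\|x_{s,i}^{t,k}-x^t\|\le e\eta_t\sum_{j<K}\|h_{i,j}\|$. Therefore, by (A2) and (A4),
\[
|\phi_s^t|_2\le e\eta_tKL\,\Big|\frac1n\sum_{i,j}\|h_{i,j}\|\Big|_2\le6e\eta_tKL\bar D\le\frac{\beta_t\tau_t}2 .
\]
Thus $|b_s^t|_2\le(\sqrt{1-\beta_t}+\beta_t/2)\tau_t\le\tau_t$, which closes the induction.

Finally, let $\nu_t=\max_s\big(\|z_s^t\|+\|b_s^t\|+\|m_s^t\|\mathbf 1\{\|m_s^t\|^2>\Lambda_tv_t\}\big)$. The first claim follows from \eqref{vw}. By Lemma~\ref{L1}, the third summand has second moment at most $e^{-\Lambda_t/22}\bar D^2\le\tau_t^2$. This proves the second claim.
\end{proof}

\begin{lemma}\label{L3}
Let $R_t:=3(Q_t+\nu_t^2)$ and $\Phi_s^t:=f_s(x^t)+\theta_tw_t/8$. Under either schedule, $\G(x^t)\le R_t$ and
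\begin{equation}\label{one}
\Phi_s^{t+1}\le\Phi_s^t-\frac{\gamma_t}{32}Q_t+\gamma_t\nu_t^2 .
\end{equation}
Consequently, for all $s$ and $t\le t'$,
\begin{equation}\label{sum}
\sum_{j=t}^{t'-1}\gamma_jR_j\le96\big(f_s(x^t)-f_s(x^{t'})\big)+12\theta_tw_t+99\sum_{j=t}^{t'-1}\gamma_j\nu_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Using the weights that define $g^t$, we get $\G(x^t)\le(\|g^t\|+\frac14\sqrt{w_t}+\nu_t)^2\le R_t$. The minimality of $g^t$ implies $\langle g_s^t,g^t\rangle\ge\|g^t\|^2$. Hence, as in \cite{Zhao}, smoothness and $\gamma_tL\le\frac12$ yield
\[
f_s(x^{t+1})-f_s(x^t)\le-\frac{\gamma_t}4\|g^t\|^2+\frac{\gamma_t}2\|e_s^t\|^2
\le-\frac{\gamma_t}4\|g^t\|^2+\frac{\gamma_t}{16}w_t+\gamma_t\nu_t^2 .
\]
By \eqref{P2},
\begin{equation}\label{thw}
\theta_{t+1}w_{t+1}=(\theta_{t+1}-\gamma_t)w_t+\gamma_t\|g^t\|^2\le\theta_tw_t-\tfrac34\gamma_tw_t+\gamma_t\|g^t\|^2 .
\end{equation}
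Adding one eighth of \eqref{thw} to the previous inequality gives \eqref{one}. Summation gives \eqref{sum}.
\end{proof}

The next theorem replaces the initial gap $\Delta$ by the size of the longest stationary chain.

\begin{theorem}\label{T1}
Use schedule \eqref{C}. Let $r>0$ and $J=\lceil\log_4(1+\Delta/(r\tau))\rceil$. If
\begin{equation}\label{T0}
T\ge N_r(\tau)\Big(\frac{1920\,r}{\gamma\tau}+\frac{80J}{\beta}\Big),
\end{equation}
then the output of Algorithm~\ref{alg} satisfies $\E[\G(x^a)]\le6000\,S\tau^2$. Moreover,
\begin{equation}\label{harm}
\E\Big[\max_{s,\;t\le T}\big(f_s(x^t)-f_s(x^0)\big)\Big]\le9S\gamma T\tau^2 .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{harm} follows from \eqref{one}, $w_0=0$ and Lemma~\ref{L2}. Now fix a sample path, and put
\[
\bar\nu^2=\frac1T\sum_{t<T}\nu_t^2,\qquad \rho_0^2=\tau^2+628\bar\nu^2,\qquad N=N_r(\tau).
\]
We claim that at most $T/2$ rounds $t<T$ have $R_t>\rho_0^2$. By \eqref{sum} and (A3),
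\begin{equation}\label{total}
\sum_{t<T}R_t\le\frac{96\Delta}\gamma+99T\bar\nu^2 .
\end{equation}

Suppose first that $x^{t'}\notin\X$ for some $t'<T$. Then \eqref{sum} with $t=0$ gives $96\Delta/\gamma\le99T\bar\nu^2$. Hence $\sum_{t<T}R_t\le198T\bar\nu^2$, and the claim follows.

Suppose now that all these iterates lie in $\X$. For $\rho\ge\tau$, let $I=\{t<T:R_t\le\rho^2\}$. If $I$ is nonempty, let $t_1=\min I$. Given $t_l$, let $t_{l+1}$ be the first later $t\in I$, if any, such that $f_s(x^t)\le f_s(x^{t_l})-r\rho$ for all $s$. The points $x^{t_l}$ form a $(\rho,r)$-chain. Thus the times $t_l$ cut $I$ into at most $N$ consecutive blocks.

Consider a block with first element $t$ and last element $t'$. By construction, some $s$ has $f_s(x^t)-f_s(x^{t'})<r\rho$. Apply \eqref{sum} to this $s$, using $\theta_t=\gamma/\beta$, $w_t\le\rho^2/3$ and $R_{t'}\le\rho^2$. Summing over the blocks, we obtain
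\begin{equation}\label{trunc}
\sum_{t<T}R_t\mathbf 1\{R_t\le\rho^2\}\le N\Big(\frac{96r\rho}\gamma+\frac{5\rho^2}\beta\Big)+99T\bar\nu^2 .
\end{equation}

Let $\rho_j=2^j\rho_0$. For $1\le j\le J$, \eqref{trunc} gives
\[
\#\{t<T:\rho_{j-1}^2<R_t\le\rho_j^2\}\le N\Big(\frac{384r}{\gamma\rho_j}+\frac{20}\beta\Big)+\frac{396T\bar\nu^2}{\rho_j^2}.
\]
Since $\rho_J^2\ge\max\{\Delta\tau/r,4\rho_0^2\}$, \eqref{total} gives
\[
\#\{t<T:R_t>\rho_J^2\}\le\frac{96r}{\gamma\tau}+\frac{25T\bar\nu^2}{\rho_0^2}.
\]
Adding these bounds and using \eqref{T0},
\[
\#\{t<T:R_t>\rho_0^2\}\le N\Big(\frac{480r}{\gamma\tau}+\frac{20J}\beta\Big)+\frac{157T\bar\nu^2}{\rho_0^2}\le\frac T4+\frac T4 .
\]
This proves the claim.

It follows that each of the $\lceil T/2\rceil$ rounds with the smallest $Q_t$ has $3Q_t\le\rho_0^2$. Hence $\G(x^a)\le\rho_0^2+3\nu_a^2$. The average of $\nu_a^2$ over $a$ is at most $2\bar\nu^2$. Therefore $\E[\G(x^a)]\le\tau^2+634\,\E[\bar\nu^2]\le6000S\tau^2$.
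\end{proof}

\begin{remark}\label{R0}
Under \eqref{C},
\begin{equation}\label{gb}
\frac1\gamma\le4L\sqrt\Lambda\Big(1+\frac\sigma{n\tau}\Big),\qquad\frac1\beta\le1+\frac{\sigma^2}{n\tau^2}.
\end{equation}
Since $f_1$ varies by at most $2\Delta$ on $\X$, we always have $N_r(\tau)\le1+2\Delta/(r\tau)$. The choice $r=\Delta/\tau$ therefore recovers the rate of \cite{Zhao} up to the factor $\sqrt\Lambda$ in the number of rounds. The algorithm does not depend on $r$.
\end{remark}

We now show that chains are much shorter than this trivial bound suggests. The key step is to cut the nearly stationary set into few pieces, on each of which no point can dominate another by much.

\begin{lemma}\label{L4}
Let $\mathcal B\subset\R^d$ be a compact box. Let $\mathcal P$ be either the family of all polynomial maps $\R^d\to\R^S$ of degree less than $p$, or a single analytic map. There is a constant $C$ with the following property. Suppose that $P\in\mathcal P$, that $\|\nabla P_s\|\le G$ on $\mathcal B$ for all $s$, and that $0<\rho\le G$. Then $\{x\in\mathcal B:\G_P(x)\le\rho^2\}$ is covered by at most $C\log^{S-1}(2G/\rho)$ sets such that, for $x,x'$ in the same set,
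\begin{equation}\label{flat}
P(x')\le P(x)\quad\Longrightarrow\quad\min_s\big(P_s(x)-P_s(x')\big)\le C\rho\|x-x'\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=\kappa(d+S)$ be as in Lemma~\ref{KP}, and put $\delta=1/(2\kappa(2+\sqrt S))$. Let $\mathcal A$ consist of $0$ and the numbers $(1+\delta)^{-j}$, $j\ge0$, that are at least $\rho/(2SG)$. Let $\Omega$ be the set of $\omega\in\mathcal A^S$ with $\max_s\omega_s\ge1/(2S)$. Then $|\Omega|=\cO(\log^{S-1}(2G/\rho))$. For $\omega\in\Omega$ define
\[
Z_\omega=\Big\{x\in\mathcal B:\ \Big\|\sum_sc_s\omega_s\nabla P_s(x)\Big\|\le2\rho\ \text{ for some }c\in[1,1+\delta]^S\Big\}.
\]

These sets cover $\{x\in\mathcal B:\G_P(x)\le\rho^2\}$. Indeed, take $\lambda\in\mathcal C$ with $\|\sum_s\lambda_s\nabla P_s(x)\|\le\rho$, and round each $\lambda_s$ down to $\omega_s\in\mathcal A$. If $\omega_s>0$, then $\lambda_s/\omega_s\in[1,1+\delta]$. If $\omega_s=0$, then $\lambda_s<\rho/(SG)$, so all such terms together have norm at most $\rho$. Finally, $\max_s\lambda_s\ge1/S$ implies $\omega\in\Omega$.

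Consider the rescaled graph
\[
Y_\omega=\big\{\big(\rho x/\delta,\ \omega_1P_1(x),\dots,\omega_SP_S(x)\big):x\in Z_\omega\big\}\subset\R^{d+S}.
\]
As $P$, $\omega$ and $\rho$ vary, these are fibers of one definable set. By Lemma~\ref{KP}, each $Y_\omega$ is the union of a bounded number of pieces with the arc property stated there. We take the corresponding subsets of the sets $Z_\omega$ as our cover.

Let $x,x'$ lie in one such subset, with $P(x')\le P(x)$. Put $W=\sum_s\omega_s(P_s(x)-P_s(x'))$. All terms of $W$ are nonnegative, so the two corresponding points of $Y_\omega$ are at distance at most $\rho\|x-x'\|/\delta+W$. Join them in $Y_\omega$ by an arc $u\mapsto(\rho x(u)/\delta,y(u))$ of length at most $\kappa$ times this distance, parametrized by arc length. For almost every $u$ we have $\dot y_s=\omega_s\langle\nabla P_s(x(u)),\dot x\rangle$. With $c$ taken from the definition of $Z_\omega$ at $x(u)$,
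\[
\Big|\sum_s\dot y_s\Big|\le\Big|\sum_sc_s\dot y_s\Big|+\delta\sum_s|\dot y_s|\le2\rho\|\dot x\|+\delta\sqrt S\le\delta(2+\sqrt S)=\frac1{2\kappa}.
\]
Integration gives $W\le\frac12(\rho\|x-x'\|/\delta+W)$, that is, $W\le\rho\|x-x'\|/\delta$. Since some $\omega_s\ge1/(2S)$, \eqref{flat} holds for any $C\ge2S/\delta$.
\end{proof}

\begin{theorem}[Sard theorem for the Pareto order]\label{T2}
Suppose that Assumption~\ref{A2} holds. Let $\alpha=d/p$ if $f_1,\dots,f_S$ are of class $C^p$ with $p\ge2$. Let $\alpha=0$ if they are all analytic or all convex. Then there is a constant $C$ such that
\[
N_1(\tau)\le C\tau^{-\alpha}\log^{S-1}(2/\tau)\qquad\text{for all }\tau\in(0,1].
\]
\end{theorem}

\begin{proof}
A $(\rho,1)$-chain with $\rho>1$ has at most $1+2\Delta$ points. It therefore suffices to show that, for $\rho\le1$, every $(\rho,1)$-chain has $\cO(\rho^{-\alpha}\log^{S-1}(2/\rho))$ points.

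Suppose that the objectives are convex, and let $\lambda$ attain $\G(x_1)$ for a chain $x_1,\dots,x_\ell$. Then
\[
(\ell-1)\rho\le\sum_s\lambda_s\big(f_s(x_1)-f_s(x_\ell)\big)\le\rho\|x_1-x_\ell\|,
\]
so $\ell\le1+\operatorname{diam}\X$.

If the objectives are analytic, apply Lemma~\ref{L4} to $F$ on a box containing $\X$, with $G\ge1$. If one covering set contains $\ell$ points of the chain, then \eqref{flat} for the first and last of them gives $\ell-1\le C\operatorname{diam}\X$. This proves the bound.

Finally, suppose that the objectives are of class $C^p$. Put $h=\rho^{1/p}$, and cover $\X$ by $\cO(h^{-d})$ cubes $c+h[0,1]^d$ that meet it. For one such cube, let $P_s$ be the Taylor polynomial of degree $p-1$ at $0$ of the function $u\mapsto f_s(c+hu)/\rho$. The derivatives of order $p$ of this function are bounded on $[0,1]^d$, uniformly in $\rho$ and $c$, because $h^p=\rho$. Hence there is a constant $C_1$ such that, on $[0,1]^d$,
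\[
\big|P_s(u)-f_s(c+hu)/\rho\big|\le C_1,\qquad\big\|\nabla P_s(u)-(h/\rho)\nabla f_s(c+hu)\big\|\le C_1 .
\]
In particular, $\|\nabla P_s\|=\cO(1/\rho)$. Every point $c+hu$ of the chain in this cube satisfies $\G_P(u)\le(1+C_1)^2$.

Apply Lemma~\ref{L4} to $P$, with $1+C_1$ in place of $\rho$ and with $G=\cO(1/\rho)$. We obtain $\cO(\log^{S-1}(2/\rho))$ sets. If one of them contains $\ell$ points of the chain, then the first and last satisfy $P_s(u)-P_s(u')\ge\ell-1-2C_1$ for all $s$. Either $\ell-1-2C_1<0$, or \eqref{flat} gives $\ell-1-2C_1\le C(1+C_1)\sqrt d$. In both cases $\ell=\cO(1)$. Summing over the sets and the $\cO(\rho^{-d/p})$ cubes completes the proof.
\end{proof}

We can now state the convergence rate. The additional smoothness is required only of the global objectives $f_s$, and not of the client objectives or the sample losses.

\begin{theorem}\label{T3}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, and let $\alpha\le1$ be as in Theorem~\ref{T2}. Use schedule \eqref{C} with
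\[
\tau=\max\big\{(MKT')^{-\frac1{2+\alpha}},\,(T')^{-\frac1{1+\alpha}}\big\},\qquad T':=T/\log^{S+1}T .
\]
There is $T_1$, depending only on $F$, $x^0$, $\alpha$ and the constants of Assumption~\ref{A1}, such that for all $T\ge T_1$,
\[
\E[\G(x^a)]\le6000\,S\left[\Big(\frac{\log^{S+1}T}{MKT}\Big)^{\frac2{2+\alpha}}+\Big(\frac{\log^{S+1}T}{T}\Big)^{\frac2{1+\alpha}}\right].
\]
Moreover, the right-hand side of \eqref{harm} is $\cO(\tau^{1-\alpha}\log^{S+1}T)$.
\end{theorem}

\begin{proof}
For large $T$ we have $1/T\le\tau\le(T')^{-1/3}\le\min\{1,\bar D\}$. Take $r=1$, so that $\Lambda$ and $J$ are $\cO(\log T)$. By Theorem~\ref{T2} and \eqref{gb}, the right-hand side of \eqref{T0} is at most
\[
C\log^ST\,\Big(\frac1{\tau^{1+\alpha}}+\frac1{n\tau^{2+\alpha}}\Big)\le2CT'\log^ST=\frac{2CT}{\log T},
\]
where $C$ does not depend on $n$ or $T$. This is at most $T$ for large $T$, and Theorem~\ref{T1} applies. The last claim follows from $T'=\tau^{-1-\alpha}\max\{1,1/(n\tau)\}$ and $\gamma=\cO(\min\{1,n\tau\})$.
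\end{proof}

In the following corollary, $\tO$ hides powers of $\log(1/\epsilon)$ and problem-dependent constants that are independent of $M$ and $K$.

\begin{corollary}
Under the conditions of Theorem~\ref{T3}, Algorithm~\ref{alg} finds an $\epsilon$-Pareto stationary point in
\[
\tO\Big(\epsilon^{-\frac{1+\alpha}2}+\frac{\epsilon^{-\frac{2+\alpha}2}}{MK}\Big)
\]
communication rounds. If $MK\le\epsilon^{-1/2}$, it uses $\tO(\epsilon^{-(2+\alpha)/2})$ stochastic gradients.
\end{corollary}

\begin{proof}
The number of rounds follows by inverting the bound of Theorem~\ref{T3}. By \eqref{T0}, $B\le KT$. Hence the number of gradients is at most $SMB+2SMKT\le3SMKT$.
\end{proof}

\begin{remark}
The complexity in \cite{Zhao} corresponds to $\alpha=1$. Every $\alpha>0$ is available for $C^\infty$ objectives, and $\alpha=0$ for analytic or convex ones. In the convex case the constants do not depend on $d$. When $\alpha<1$, the bound \eqref{harm} tends to zero, so asymptotically no objective is made worse than at $x^0$. Minimizing a fixed weighted sum would not ensure this.
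\end{remark}

\begin{remark}\label{R1}
If all $f_{s,i}$ are nonnegative, then $\|\nabla f_{s,i}\|^2\le2Lf_{s,i}$. Up to round $t$, Lemmas~\ref{L2} and~\ref{L3} use (A4) only up to round $t$. By induction with \eqref{one}, (A4) therefore holds whenever $D^2\ge2L(\max_sf_s(x^0)+9S\sum_t\gamma_t\tau_t^2)$. The sum over the rounds is bounded independently of $D$ and $T$ for schedule \eqref{D}, and in Theorem~\ref{T3} when $\alpha<1$.
\end{remark}

\section{The exact rate for analytic objectives}

In this section we remove the logarithms for analytic objectives and show that the resulting rate is optimal. We need a one-sided \L ojasiewicz inequality. Its proof adapts the argument by resolution of singularities that is known for one function \cite{Feehan}.

\begin{lemma}\label{L5}
Let $F$ be analytic, let $\bar x\in\R^d$, and put $\mu(x)=\min_s(f_s(x)-f_s(\bar x))$. There are $c>0$ and $\ell\ge3$ such that $\sqrt{\G(x)}\ge c\,\mu(x)^{1-1/\ell}$ for all $x$ near $\bar x$ with $\mu(x)>0$.
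\end{lemma}

\begin{proof}
We may assume that $F(\bar x)=0$ and that no $f_s$ vanishes identically. Apply Lemma~\ref{Hir} to $\prod_sf_s$, and take coordinates $z$ centered at a point of $\pi^{-1}(\bar x)$. By unique factorization of analytic germs, $f_s\circ\pi=z^{a_s}u_s(z)$ with $u_s(0)\ne0$. The multi-index $a_s$ is nonzero because $f_s(\bar x)=0$.

Let $z$ be small, let $x=\pi(z)$, and suppose that $\mu(x)>0$. Put $v=(\operatorname{sign}z_j)_j$ and $\zeta_s=\min\{|z_j|:a_{s,j}>0\}$. Then $0<\zeta_s^{|a_s|}\le Cf_s(x)$, and
\[
\langle\nabla f_s(x),D\pi(z)v\rangle=f_s(x)\Big(\sum_{j:\,a_{s,j}>0}\frac{a_{s,j}}{|z_j|}+\cO(1)\Big)\ge\frac{f_s(x)}{2\zeta_s}\ge c\,f_s(x)^{1-1/|a_s|}.
\]
The right-hand side is at least $c\,\mu(x)^{1-1/\ell}$ for $\ell=\max\{3,\max_s|a_s|\}$. Taking convex combinations over $s$ gives the desired inequality in this chart, since $D\pi(z)v$ is bounded. As $\pi$ is proper and surjective, the images of finitely many such charts cover a neighborhood of $\bar x$.
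\end{proof}

\begin{theorem}\label{T4}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that $f_1,\dots,f_S$ are analytic. Under schedule \eqref{D}, the iterates $x^t$ converge almost surely to a Pareto stationary point. If $a$ is uniform on $\{T,\dots,2T-1\}$ and independent of the run, then for every $u>0$,
\[
\limsup_{T\to\infty}\ \mathbb P\Big(\G(x^a)>u\,\frac{S\sigma^2}{MKT}\Big)\le\frac{c_0}u,
\]
where $c_0$ is an absolute constant.
\end{theorem}

\begin{proof}
The sequence $\gamma_t$ is decreasing and asymptotic to a constant multiple of $t^{-1/2}\log^{-2}t$. The sequence $\theta_t$ is eventually increasing and of order $t^{1/2}\log^{-2}t$. Let
\[
\Xi_t=\sum_{j\ge t}\gamma_j\nu_j^2,\qquad\Gamma_t=\sum_{j\ge t}\gamma_jR_j .
\]
By Lemma~\ref{L2},
\begin{equation}\label{Xi}
\E[\Xi_t]\le\frac{9S\sigma^2}n\sum_{j\ge t}\gamma_j\beta_j=(72+o(1))\frac{S\sigma^2}n\gamma_t .
\end{equation}
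In particular, $\Xi_0<\infty$ almost surely. Fix such a path.

By \eqref{one} and (A3), each $\Phi_s^t$ converges to a limit $y_s$, and $\Gamma_0<\infty$. The iterates are bounded by Assumption~\ref{A2}. By \eqref{thw}, $\theta_tw_t$ converges. Its limit is zero, since $\sum_t\gamma_tw_t<\infty$ and $\sum_t\gamma_t/\theta_t=\infty$. Hence $F(x^t)\to y$.

Put $\mu_t=\min_s(f_s(x^t)-y_s)$. The cluster points of $(x^t)$ form a compact set on which $F=y$. Applying Lemma~\ref{L5} at finitely many of them, we find $C$ and $\chi\in(\frac12,1)$ such that $96\mu_t\le CR_t^\chi$ for large $t$. These constants may depend on the path. Now let $t'\to\infty$ in \eqref{sum} and minimize over $s$. For large $t$,
\[
\Gamma_t\le CR_t^\chi+4\theta_tR_t+99\Xi_t\le5\theta_{t+1}R_t+99\Xi_t+\cO\big(\theta_t^{-\chi/(1-\chi)}\big),
\]
where the second step is Young's inequality. As $\chi/(1-\chi)>1$, the last term is $\cO(t^{-1/2-\delta})$ for some $\delta\in(0,\frac3{10})$. Since $\Gamma_{t+1}=\Gamma_t-\beta_{t+1}\theta_{t+1}R_t$, we obtain
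\[
\Gamma_{t+1}\le\Big(1-\frac{\beta_{t+1}}5\Big)\Gamma_t+\frac{99}5\beta_{t+1}\Xi_t+\cO(t^{-3/2-\delta}).
\]

Define $\bar\Xi_0=0$ and $\bar\Xi_{t+1}=(1-\beta_{t+1}/5)\bar\Xi_t+\frac{99}5\beta_{t+1}\Xi_t$. The product $\prod_{j\le t}(1-\beta_j/5)$ is asymptotic to a constant multiple of $t^{-4/5}$, and $\frac45>\frac12+\delta$. Unrolling the two recursions therefore gives
\begin{equation}\label{Gam}
\Gamma_t\le\bar\Xi_t+\cO(t^{-1/2-\delta})\quad\text{almost surely.}
\end{equation}
Moreover, \eqref{Xi} and the relation $\sum_{1\le j<t}(j/t)^{4/5}\gamma_j/j\sim\frac{10}3\gamma_t$ give
\begin{equation}\label{EXi}
\limsup_{t\to\infty}\ \E[\bar\Xi_t]/\gamma_t\le c_1S\sigma^2/n
\end{equation}
with an absolute constant $c_1$.

Given the run, Markov's inequality bounds the probability in the theorem by
\[
\min\Big\{1,\frac{n}{uS\sigma^2}\sum_{j=T}^{2T-1}R_j\Big\}\le\min\Big\{1,\frac{n\Gamma_T}{uS\sigma^2\gamma_{2T}}\Big\}.
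\]
The error term in \eqref{Gam} is $o(\gamma_{2T})$ at $t=T$, and $\gamma_T/\gamma_{2T}\to\sqrt2$. By \eqref{EXi} and dominated convergence, the stated bound holds with $c_0=\sqrt2c_1$.

It remains to prove convergence. By the Cauchy--Schwarz inequality and \eqref{Gam},
\[
\sum_{j=t}^{2t-1}\|x^{j+1}-x^j\|\le\sqrt{t\gamma_t\Gamma_t}\le\sqrt{t\gamma_t\bar\Xi_t}+\cO(t^{-\delta/2}).
\]
By \eqref{EXi}, the first term has expectation $\cO(\log^{-2}t)$. Both terms are thus almost surely summable over $t=2^l$, so $x^t$ converges. Its limit is Pareto stationary, because $\G$ is continuous, $\sum_t\gamma_t\G(x^t)<\infty$ and $\sum_t\gamma_t=\infty$.
\end{proof}

The classical two-point argument shows that the order $\sigma^2/(MKT)$ cannot be improved, even when the problem is held fixed.

\begin{theorem}\label{T5}
Let $d\ge2$ and $F_s(x;\xi)=\frac L2\|x\|^2-\xi x_1+sx_2$, where $\xi\sim\mathcal N(\vartheta,\sigma^2)$ at every client and $\vartheta$ is unknown. For any method that returns a point $\hat x^\ell$ after seeing $\ell$ samples in total, there is $\vartheta\in[0,1]$ such that
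\[
\limsup_{\ell\to\infty}\ \mathbb P\Big(\G(\hat x^\ell)\ge\frac{\sigma^2}{4\ell}\Big)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
We have $\G(x)\ge(Lx_1-\vartheta)^2$. Put $h=\sigma/(2\sqrt\ell)$ and $p_\ell(\vartheta)=\mathbb P_\vartheta(|L\hat x_1^\ell-\vartheta|\ge h)$. By Pinsker's inequality, the laws of the samples under $\vartheta$ and $\vartheta+2h$ have total variation distance at most $\frac12$. Hence $p_\ell(\vartheta)+p_\ell(\vartheta+2h)\ge\frac12$, and so $\int_0^1p_\ell\ge\frac14-h$. The reverse Fatou lemma gives $\int_0^1\limsup_\ell p_\ell\ge\frac14$, which proves the claim.
\end{proof}

\section{Conclusion}

We showed that the number of rounds needed by momentum-based variance reduction in FMOO is controlled by the longest chain of nearly Pareto stationary points, and that such chains are short for smooth objectives. On coercive problems, the exponent $2/3$ improves as soon as the order of smoothness exceeds the dimension. It approaches $1$ for $C^\infty$ objectives and equals the optimal value $1$ for analytic ones. We do not claim that the exponent for finite $p$, the term $T^{-2}$ or the factor $S$ is optimal. As in \cite{Zhao}, the local step size must be small. It would be valuable to identify nonconvex model classes for which the chain bound is polynomial in the dimension.

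\end{document}
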